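# Limits of Convex Penalties for Sparse Index Tracking with Sector Neutrality

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Lasso penalty is constant on long-only, sector-neutral portfolios, which has motivated nonconvex penalties for sparse index tracking. We ask how well the best convex penalty can select stocks under these constraints. The penalty may be nonseparable, asymmetric and adapted to the stock returns, but not to the index returns. Suppose the true portfolio holds $s_i$ of the $g_i$ stocks in sector $i$. Under a diversification condition on the design, the probability of selecting no false stock, averaged over a family of true portfolios, is at most $\prod_i s_i/g_i$ at every positive noise level. Essentially the same bound holds for Gaussian designs with comparable position sizes and $n\gtrsim s\log p$, where $s=\sum_i s_i$. A weaker bound needs only sparse eigenvalue conditions. For orthonormal designs, the product bound is attained in the limit by leaving one stock per sector unpenalized, so the price of convexity is about one false stock per sector. For orthonormal designs with large, equally sized and very sparse sectors, we also find, with the sharp constant, the least concavity that a penalty needs for consistent selection.

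**Keywords:** constrained variable selection; sparse index tracking; sector neutrality; convex penalty; selection consistency

**MSC:** 62J07; 62F30; 62P05; 05D05

## 1. Introduction

An index fund can reduce its trading costs by holding only some constituents of its benchmark. To avoid an unintended bet on an industry, it may also require each sector to keep its benchmark weight. Che, Chen and Liu [1] treated this task as variable selection under nonnegativity and sector neutrality constraints. Since these constraints fix the $L_1$ norm, they replaced the Lasso by the nonconvex truncated $L_1$ penalty (TLP) of [2] and studied the selection consistency of its global minimizer.

This reasoning rules out only one convex penalty. Weighted, sorted and group norms are not constant on the feasible set, and one could also design a penalty from the stock returns. It is therefore natural to ask whether convexity itself has to be given up. If so, how many false stocks does it cost, and how much concavity removes that cost?

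We give three answers.

1. Under a diversification condition, a convex penalty avoids false positives with average probability at most $\prod_i s_i/g_i$. This is the chance of naming one true stock in every sector without looking at the index returns, and it does not improve as the noise decreases. For general well-conditioned designs we prove a weaker bound, which tends to zero for very sparse portfolios with comparable position sizes.
2. For orthonormal designs the bound is sharp. A linear penalty selects the true stocks together with one prespecified stock per sector. Averaged over equally weighted true portfolios, no convex penalty has fewer false positives in the limit.
3. For orthonormal designs with large, equally sized and very sparse sectors, consistent selection requires concavity $(\sigma/b)\sqrt{2\log g/n}$ to first order. Here $g$ is the sector size, $\sigma$ is the noise level and $b$ is the smallest average position in a sector. Negative ridge attains this threshold when it is small.

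Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 states the main results, and Section 5 describes the methods that attain the bounds. Section 6 gives an example and Section 7 concludes. The proofs are in Appendix A.

## 2. Literature Review

The ineffectiveness of the $L_1$ penalty on a simplex is well known, and several nonconvex remedies exist. Ref. [3] used the reciprocal of the largest coordinate, which leads to one convex program for each choice of a favored coordinate. Ref. [4] studied sparse projections onto the simplex.

The closest work is that of Li, Rangapuram and Slawski [5]. They noted that, by Jensen's inequality, a convex penalty cannot be smaller at every vertex than at the barycenter. This restricts the values of the penalty, but it does not bound the selection probability of the estimator. Indeed, Section 5 gives a convex penalty whose solutions are sparse. Ref. [5] also proposed negative ridge regularization. For one sector and an orthonormal design, it proved support recovery at about twice the concavity in our Theorem 3. Our contribution there is the sharp constant and, chiefly, a lower bound for all penalties.

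Without the equality constraints, the Lasso selects consistently under an irrepresentable condition, including for Gaussian designs with $n$ of order $s\log p$ [6,7]. The obstruction studied here therefore comes from the constraints. Ref. [8] bounded the prediction error of convex estimators from below. Refs. [9,10] established limits of convex regularization for random designs. Those results concern estimation or prediction error. To our knowledge, no bound on the selection probability of all convex penalties was available on a simplex, even with one sector.

Our proofs use the Moreau envelope [11] and a special case of Alon's inequality for pairs of sets [12]. We include a proof of that case by a rank argument of the kind used in weak saturation [13].

## 3. Methodology

Let $p$ stocks be divided into sectors $G_1,\dots,G_q$, with sizes $g_i$ and weights $\omega_i>0$. The feasible set is
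$$C=\Big\{\beta\in\mathbb R^p:\ \beta\ge0,\ \sum_{j\in G_i}\beta_j=\omega_i\ \text{ for all } i\Big\}.$$
As in [1], the index returns follow $Y=X\beta^*+\epsilon$, where $\beta^*\in C$ and $X\in\mathbb R^{n\times p}$ has columns $x_j$. Probabilities are conditional on $X$. Unless stated otherwise, we assume only that $\epsilon$ has a density that does not depend on $\beta^*$.

We study the estimators
$$\hat\beta\in\arg\min_{\beta\in C}\ \frac1{2n}\|Y-X\beta\|^2+\varphi(\beta).\tag{1}$$
A *penalty* is any lower semicontinuous $\varphi:C\to\mathbb R\cup\{+\infty\}$ that is finite somewhere. It may depend on $X$, the noise distribution and the sparsity levels, but not on $Y$.

Fix integers $1\le s_i\le g_i$. Let $\mathcal S$ be the family of supports with $s_i$ stocks in sector $i$. Write
$$s=\sum_is_i,\quad N=|\mathcal S|,\quad L_i=g_i-s_i+1,\quad b_i=\frac{\omega_i}{s_i},\quad b=\min_ib_i,\quad B=\frac{\max_ib_i}{b}.$$
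For $S\in\mathcal S$, the portfolio $\bar\beta_S$ puts weight $b_i$ on each stock of $S\cap G_i$. The class $\mathcal B$ consists of the portfolios in $C$ with support in $\mathcal S$ whose nonzero weights in sector $i$ lie in $[b_i/2,3b_i/2]$.

For a set $I$ of sectors, let $E_I$ be the event that some minimizer of (1) has no false positive in any sector of $I$. We write $E$ when $I$ contains every sector. Exact support recovery implies $E$, however ties are broken.

A vector is *neutral* if its sum in every sector is zero. For a set $S$ of stocks, $D_S$ is the space of neutral vectors supported in $S$. Similarly, $A_S$ is the affine space of vectors supported in $S$ with sector sums $\omega_i$.

## 4. Theory

We use two assumptions on the design.

**Assumption 1.** $X\delta\ne0$ for every nonzero neutral $\delta$ with at most $2s$ nonzero entries.

**Assumption 2.** There are $0<d_1\le d_2$ such that
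$$d_1\|\delta\|^2\le n^{-1}\|X\delta\|^2\le d_2\|\delta\|^2$$
for every neutral $\delta$ with at most $s+1$ nonzero entries. We put $\kappa=d_2/d_1$.

Both follow from the eigenvalue assumption in [1], and both allow $p>n$.

Under Assumption 1, let $\beta_S$ be the minimum-variance portfolio on $S$, that is, the unique minimizer of $\|X\beta\|^2$ over $A_S$. By optimality, $\langle x_j,X\beta_S\rangle$ has a common value $c_i(S)$ for $j\in S\cap G_i$. We call $S\in\mathcal S$ *regular* if $\beta_S$ is positive on $S$ and
$$\langle x_l,X\beta_S\rangle\le c_i(S)\qquad\text{for all } l\in G_i\setminus S\text{ and all } i\text{ with }s_i\ge2.\tag{2}$$
This is a diversification condition: moving weight to an omitted stock of the same sector does not raise the variance to first order.

**Theorem 1.** *Suppose that Assumption 1 holds and $\varphi$ is convex.*

*(A) We have*
$$\frac1N\sum_{S\ \mathrm{regular}}\Pr\nolimits_{\beta_S}[E]\le\prod_{i=1}^q\frac{s_i}{g_i}.$$

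*(B) Suppose also that every $S\in\mathcal S$ is regular, and that $\langle X\delta,X\delta'\rangle=0$ for neutral vectors $\delta,\delta'$ supported in different sectors. Then, for every $I$,*
$$\frac1N\sum_{S\in\mathcal S}\Pr\nolimits_{\beta_S}[E_I]\le\prod_{i\in I}\frac{s_i}{g_i}.$$
*In particular, the expected number of false positives, averaged over $S$, is at least $\sum_i(1-s_i/g_i)$.*

The conditions of (B) hold for orthonormal designs, where $\beta_S=\bar\beta_S$. They also hold for block AR(1) designs, as shown in Section 6. Part (A) covers high-dimensional random designs.

**Corollary 1.** *Let $X$ have independent $N(0,1)$ entries, with $n\ge96B^2s\log(3p)$. With probability at least $1-1/(3p)$ over $X$, every convex penalty has a portfolio $\beta^*\in\mathcal B$ for which*
$$\Pr\nolimits_{\beta^*}[E]\le\Big(1-\frac1{3p}\Big)^{-1}\prod_{i=1}^q\frac{s_i}{g_i}.$$

The next theorem does not require regularity.

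**Theorem 2.** *Under Assumption 2, there is a distribution $\Pi$ on $\mathcal B$ under which the support is uniform on $\mathcal S$ and the following holds. For every convex penalty and every sector $i$ with $s_i\ge2$,*
$$\int\Pr\nolimits_\beta[E]\,d\Pi(\beta)\le\frac{2s_i}{L_i}\exp\Big\{4(\kappa-1)B\sqrt{\log(4s)\log L_i}\Big\}.$$
*If $\kappa$ and $B$ stay bounded, $g_i\to\infty$ and $\log s=o(\log g_i)$, the bound is $g_i^{-1+o(1)}$. No sequence of convex penalties is then uniformly selection consistent on $\mathcal B$, whatever the sample size and noise level.*

We now quantify the departure from convexity that is needed. For $0\le\rho<1$, say that $\varphi$ has *concavity at most $\rho$* if $\varphi(\beta)+\rho\|\beta\|^2/2$ is convex on $C$. For independent standard normal variables $Z_1,Z_2,\dots$, put
$$w(a,L)=\Pr\big[a+Z_1\ge Z_l\ \text{ for } l=2,\dots,L\big].$$

**Theorem 3.** *Let $X^\top X=nI_p$ and $\epsilon\sim N(0,\sigma^2I_n)$.*

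*(A) If $\varphi$ has concavity at most $\rho$, then for every $I$,*
$$\frac1N\sum_{S\in\mathcal S}\Pr\nolimits_{\bar\beta_S}[E_I]\le\prod_{i\in I}s_i\,w\Big(\frac{\rho b_i\sqrt n}{\sigma},L_i\Big).$$

*(B) Let every sector have size $g\to\infty$, with $\log s=o(\log g)$. Fix $\eta\in(0,1)$ and put*
$$\rho^*=\frac\sigma b\sqrt{\frac{2\log g}{n}}.$$
*If $\rho\le(1-\eta)\rho^*$, then $N^{-1}\sum_S\Pr_{\bar\beta_S}[E]\to0$ uniformly over penalties of concavity at most $\rho$. If $(1+\eta)\rho^*\le\rho\le1/4$, then the penalty $-\rho\|\beta\|^2/2$ recovers the support with probability tending to one, uniformly on $\mathcal B$.*

**Remark 1.** Adding a common vector to all columns of a sector leaves $Y-X\beta$ unchanged on $C$. The design conditions therefore need to hold only after removing market and sector factors whose loadings are constant within sectors.

**Remark 2.** If $Y$ is used to choose among $K$ prespecified penalties, as in a grid search, the upper bounds on probabilities are multiplied by at most $K$. Methods that build the penalty from $Y$, or threshold the solution afterwards, are not covered.

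## 5. Computation

Theorem 1 suggests that the best convex strategy is to guess one stock in each sector. Choose an *anchor* $k_i\in G_i$ for each $i$, and for $t>0$ set
$$\varphi(\beta)=t\sum_{i=1}^q(s_i+1)\sum_{j\in G_i\setminus\{k_i\}}\beta_j.\tag{3}$$
This is a weighted Lasso after one coordinate per sector has been eliminated. Such an elimination is used in the analysis of [1], and the idea of favoring one coordinate appears in [3]. For any design, (1) with this penalty is a convex quadratic program. For an orthonormal design it reduces to one projection per sector.

**Algorithm 1.** Anchored Lasso for $X^\top X=nI_p$.

- (Initialization) Compute $z=X^\top Y/n$, and add $(s_i+1)t$ to $z_{k_i}$ for each $i$.
- (Projection) Find $\theta_i$ such that $\sum_{j\in G_i}(z_j-\theta_i)_+=\omega_i$.
- (Output) Return $\hat\beta_j=(z_j-\theta_i)_+$ for $j\in G_i$.

Negative ridge uses the same projection with $z=X^\top Y/\{n(1-\rho)\}$, as noted for one sector in [5].

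**Proposition 1.** *Let $X^\top X=nI_p$, $\epsilon\sim N(0,\sigma^2I_n)$, $\alpha\in(0,1)$ and $t=2\sigma\sqrt{2\log(2p/\alpha)/n}$. Suppose that $\beta^*$ has support $S\in\mathcal S$ and that its nonzero weights are at least $3t$. With probability at least $1-\alpha$, the anchored Lasso has support exactly $S\cup\{k_1,\dots,k_q\}$.*

For a uniformly chosen $S$, the events $\{k_i\in S\}$ are independent with probabilities $s_i/g_i$. Take $\alpha=1/n$ and let $n\to\infty$ with the other parameters fixed. The anchored Lasso then attains every bound in Theorem 1(B) in the limit.

## 6. An Example

Two simulation settings in [1] have block-diagonal correlation matrices, with blocks $K=(r^{|j-l|})$ for $r=0$ and $r=0.5$. Consider a design for which $X^\top X/n$ has this form, with any $r\in[0,1)$.

Let $U$ be the support within one block. For a stock $j$, let $u$ and $v$ be its distances to the nearest other members of $U$ on each side, with $r^\infty=0$. The Markov property gives
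$$(K_{UU}^{-1}\mathbf 1)_j=\frac1{1+r^u}+\frac1{1+r^v}-1>0\quad(j\in U),$$
$$K_{jU}K_{UU}^{-1}\mathbf 1=\frac{r^u+r^v}{1+r^{u+v}}\le1\quad(j\notin U).$$
The minimum-variance weights are proportional to $K_{UU}^{-1}\mathbf 1$. Hence every support is regular, and Theorem 1(B) applies.

The simulations of [1] use five sectors of 20 stocks, with 3, 3, 1, 2 and 5 true holdings. With these sizes, any convex penalty avoids false positives with average probability at most $90/20^5\approx2.8\times10^{-5}$. It selects at least $4.3$ false stocks on average, at every sample size. For $r=0$, the anchored Lasso attains both values in the limit.

## 7. Summary

Under the design conditions above, the failure of the Lasso to select exactly under sector neutrality is shared by every convex penalty. This supports the use of a nonconvex penalty in [1]. In the orthonormal case, convexity can be kept at the price of one anchor per sector. In the regime of Theorem 3, exact selection needs only as much concavity as the noise-to-signal ratio $\rho^*$.

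Two questions remain. Our count of false positives requires orthogonality between sectors, and we do not know whether it persists without it. We have also determined the concavity threshold only for orthonormal designs with $\log s=o(\log g)$.

## Appendix A

### Appendix A.1. Two Lemmas

We compare different true portfolios under the same noise. For a convex $\varphi$ and any $\beta\in\mathbb R^p$, define
$$m_\epsilon(\beta)=\min_{\gamma\in C}\Big\{\tfrac12\|X(\beta-\gamma)\|^2+\varphi_\epsilon(\gamma)\Big\},\qquad \varphi_\epsilon(\gamma)=n\varphi(\gamma)-\langle\epsilon,X\gamma\rangle.$$
The minimizers are those of (1) for $Y=X\beta+\epsilon$. They all have the same fitted vector $X\hat\beta$.

**Lemma A1.** *Fix $\beta,\beta'\in\mathbb R^p$ with $X\beta\ne X\beta'$. For almost every $\epsilon$, if a minimizer $\hat\beta$ for $\beta$ satisfies*
$$\langle X(\beta-\hat\beta),X(\beta'-\beta)\rangle\ge0,$$
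*then $m_\epsilon(\beta')>m_\epsilon(\beta)$.*

**Proof.** Let $\hat\beta'$ be a minimizer for $\beta'$. Put $\delta=\beta-\hat\beta$, $\delta'=\beta'-\hat\beta'$ and $F(\epsilon)=m_\epsilon(\beta')-m_\epsilon(\beta)$. Optimality of $\hat\beta$ and convexity give
$$\varphi_\epsilon(\hat\beta')\ge\varphi_\epsilon(\hat\beta)+\langle X\delta,X(\hat\beta'-\hat\beta)\rangle.$$
Substituting $\hat\beta'-\hat\beta=(\beta'-\beta)-(\delta'-\delta)$ yields
$$F(\epsilon)\ge\langle X\delta,X(\beta'-\beta)\rangle+\tfrac12\|X(\delta'-\delta)\|^2.\tag{A1}$$

It remains to exclude ties. We have $m_\epsilon(\beta)=\frac12\|X\beta\|^2-H(X\beta+\epsilon)$, where
$$H(y)=\max_{\gamma\in C}\big\{\langle y,X\gamma\rangle-\tfrac12\|X\gamma\|^2-n\varphi(\gamma)\big\}.$$
As the conjugate of a closed strongly convex function, $H$ is continuously differentiable, and its gradient is the fitted vector. Thus $\nabla F=X\hat\beta-X\hat\beta'$. The set $\{F=0,\ \nabla F\ne0\}$ is a $C^1$ hypersurface, so it has measure zero.

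Take $\epsilon$ outside this set, and suppose that the hypothesis holds but $F(\epsilon)\le0$. By (A1), $F(\epsilon)=0$ and $X\delta=X\delta'$. Then $\nabla F(\epsilon)=0$, so $X\hat\beta=X\hat\beta'$. Adding the last two identities between vectors gives $X\beta=X\beta'$, a contradiction. □

**Lemma A2** (a special case of [12]). *Let $\mathcal F$ be a family of subsets of $\bigcup_{i\in I}G_i$, each having $s_i$ elements in $G_i$. Assign to each $S\in\mathcal F$ a number $m(S)$ and a set $R(S)$, obtained from $S$ by deleting one element in each sector of $I$. Suppose that $m(T)>m(S)$ whenever $T\in\mathcal F\setminus\{S\}$ contains $R(S)$. Then $S\mapsto R(S)$ is injective, and*
$$|\mathcal F|\le\prod_{i\in I}\binom{g_i-1}{s_i-1}.$$

**Proof.** If $R(S)=R(T)$ with $S\ne T$, each of $m(S)$ and $m(T)$ exceeds the other. This proves injectivity.

Let $M_i$ be the inclusion matrix over $\mathbb F_2$ whose rows are the $(s_i-1)$-subsets of $G_i$ and whose columns are its $s_i$-subsets. Fix $k\in G_i$. If $|U|=s_i$ and $k\notin U$, the columns of the $s_i$-subsets of $U\cup\{k\}$ sum to zero. The columns of the sets containing $k$ therefore span, and $\operatorname{rank}M_i\le\binom{g_i-1}{s_i-1}$.

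In $\bigotimes_{i\in I}M_i$, take the rows $R(S)$ and the columns $S$ for $S\in\mathcal F$, ordered by $m(S)$. This submatrix is triangular with unit diagonal. Hence $|\mathcal F|\le\prod_i\operatorname{rank}M_i$. □

### Appendix A.2. Proofs of the Main Results

**Proof of Theorem 1.** For (A), let $I$ contain all sectors. For (B), fix the support outside $I$ and average over it at the end. Choose $\epsilon$ outside the null sets of Lemma A1 for all pairs $\beta_S,\beta_T$ with distinct regular supports. Assumption 1 ensures that $X\beta_S\ne X\beta_T$.

Let $\mathcal F(\epsilon)$ consist of the regular supports $S$ for which $E_I$ occurs when $Y=X\beta_S+\epsilon$. For such an $S$, take a minimizer $\hat\beta$ witnessing $E_I$. Let $\delta$ be the restriction of $\beta_S-\hat\beta$ to the sectors in $I$. Then $\delta\in D_S$, so each $i\in I$ has a stock $j_i\in S\cap G_i$ with $\delta_{j_i}\le0$. Delete these stocks to obtain $R(S)$.

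Let $T\ne S$ be regular and contain $R(S)$. We have
$$\langle X(\beta_S-\hat\beta),X(\beta_T-\beta_S)\rangle=\langle X\delta,X(\beta_T-\beta_S)\rangle.$$
This is immediate in (A). In (B), the minimum-variance problem separates over sectors. Thus $\beta_T-\beta_S$ vanishes outside $I$, and the identity follows from orthogonality.

Optimality of $\beta_S$ gives $\langle X\delta,X\beta_S\rangle=0$. Since $\delta$ is neutral,
$$\langle X\delta,X\beta_T\rangle=\sum_{i\in I}\ \sum_{j\in S\cap G_i}\delta_j\big\{\langle x_j,X\beta_T\rangle-c_i(T)\big\}.$$
The terms with $j\in T$ vanish. Any other term has $j=j_i$. If $s_i=1$, then $\delta_j=0$. If $s_i\ge2$, both factors are nonpositive, the second by (2) for $T$. The sum is therefore nonnegative, and Lemma A1 gives $m_\epsilon(\beta_T)>m_\epsilon(\beta_S)$.

Lemma A2 now bounds $|\mathcal F(\epsilon)|$. Take expectations and use $\binom{g_i-1}{s_i-1}/\binom{g_i}{s_i}=s_i/g_i$. The last assertion of (B) follows by taking $I=\{i\}$ and summing over $i$. □

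**Proof of Corollary 1.** Assumption 1 holds almost surely because $n\ge2s$. If $s=q$, every support is regular and $\beta_S=\bar\beta_S$, so Theorem 1(A) applies directly. Assume $d=s-q\ge1$.

Fix $S$ and write $\bar\beta=\bar\beta_S$. This vector is orthogonal to $D_S$, and $\|\bar\beta\|^2\le sB^2b^2$. Let the columns of $Q$ be an orthonormal basis of $D_S$. Then $W=XQ$ and $\zeta=X\bar\beta$ are independent, and
$$\beta_S=\bar\beta-Q(W^\top W)^{-1}W^\top\zeta.$$
The vector $r=X\beta_S$ is the residual of $\zeta$ on $W$. Hence $\langle\zeta,r\rangle=\|r\|^2$ and $\|r\|^2/\|\bar\beta\|^2\sim\chi^2_{n-d}$.

We use the standard bounds [14,15]
$$\Pr[\sigma_{\min}(W)\le\sqrt n-\sqrt d-x]\le e^{-x^2/2},\qquad\Pr[\chi_k^2\le k-2\sqrt{kx}]\le e^{-x}.$$
Since $d\le n/16$, each of the inequalities
$$\sigma_{\min}(W)^2\ge n/4,\qquad\|r\|^2\ge n\|\bar\beta\|^2/2\tag{A2}$$
fails with probability at most $e^{-n/32}$.

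Put $\xi=e^{-n/(32B^2s)}\le(3p)^{-3}$. Given $W$ satisfying the first inequality, each coordinate of $\beta_S-\bar\beta$ is centered normal with variance at most $4\|\bar\beta\|^2/n$. It exceeds $b/2$ in absolute value with probability at most $2\xi$.

Next write $\mathbf 1_{S\cap G_i}/s_i=b_i\bar\beta/\|\bar\beta\|^2+v$. Here $\|v\|\le1$, and $v$ is supported in $S$ and orthogonal to $\bar\beta$ and $D_S$. For $l\in G_i\setminus S$,
$$c_i(S)-\langle x_l,r\rangle=\frac{b_i\|r\|^2}{\|\bar\beta\|^2}+\langle X(v-e_l),r\rangle.$$
Given $(W,\zeta)$, the last term is centered normal with variance at most $2\|r\|^2$. Under the second inequality in (A2), the expression is negative with probability at most $e^{-n/(8B^2s)}\le\xi$.

Thus $S$ is regular with $\beta_S\in\mathcal B$, except with probability at most $(2+s+p)\xi\le(3p)^{-2}$. By Markov's inequality, with probability at least $1-1/(3p)$ this holds for at least $(1-1/(3p))N$ supports. Apply Theorem 1(A) and choose the support among these with the smallest probability of $E$. □

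**Proof of Theorem 2.** *Step 1: the distribution.* Put $\nu^2=nd_1b^2/\{8\log(4s)\}$. Choose $S$ uniformly. Then choose $\beta\in A_S$ so that $X(\beta-\bar\beta_S)/\nu$ is a standard Gaussian vector in $XD_S$.

By Assumption 2, each coordinate of $\beta$ has variance at most $\nu^2/(nd_1)$. A union bound shows that all coordinates are within $b/2$ of their means with probability at least $1/2$. Condition on this event separately for each $S$ to obtain $\Pi$. Its density is at most twice the unconditioned density.

*Step 2: common coordinates.* Let $R$ be obtained from a support by deleting one stock in sector $i$. Since $s_i\ge2$, we can fix $k\in R\cap G_i$. For each of the $L_i$ stocks $l\in G_i\setminus R$, write the component of $x_l-x_k$ orthogonal to $XD_R$ as $h_lu_l$, with $h_l>0$ and $\|u_l\|=1$.

Every $\beta\in A_{R\cup\{l\}}$ has a unique representation
$$X\beta=\pi+hu_l,\qquad\pi\in XA_R,\quad h=h_l\beta_l.$$
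The map $X\beta\mapsto(\pi,h)$ is an isometry onto $XA_R\times\mathbb R$, a space that does not depend on $l$. The unconditioned law of $(\pi,h)$ has a Gaussian density $f_l$ with some mean $\mu_l$ and covariance $\nu^2I$.

*Step 3: at most one successful stock.* Fix $(\pi,h)$ with $h>0$. Call $l$ *successful* if, for the corresponding $\beta\in A_{R\cup\{l\}}$, some minimizer is supported in $R\cup\{l\}$ and has $\hat\beta_l\ge\beta_l$.

In that case $\delta=\beta-\hat\beta$ satisfies $\delta_l\le0$ and $X\delta\in\delta_lh_lu_l+XD_R$. Let $\beta'$ correspond to another stock $l'$ and the same $(\pi,h)$. Then
$$\langle X\delta,X(\beta'-\beta)\rangle=h\,h_l\,\delta_l\big(\langle u_l,u_{l'}\rangle-1\big)\ge0.$$
Assumption 2 gives $X\beta\ne X\beta'$. By Lemma A1, for almost every $\epsilon$, success of $l$ implies $m_\epsilon(\beta')>m_\epsilon(\beta)$. Hence almost surely at most one $l$ is successful.

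On $E$, neutrality forces $\hat\beta_l\ge\beta_l$ for some $l\in S\cap G_i$. Also $h>0$ under $\Pi$. There are $Ns_i/L_i$ sets $R$, so Fubini's theorem gives
$$\int\Pr\nolimits_\beta[E]\,d\Pi\le\frac2N\sum_R\int\max_lf_l\le\frac{2s_i}{L_i}\max_R\int\max_lf_l.\tag{A3}$$

*Step 4: the means are close.* We have $\bar\beta_{R\cup\{l\}}-\bar\beta_{R\cup\{l'\}}=b_i(e_l-e_{l'})$. Every $\delta\in D_R$ is orthogonal to $e_l-e_{l'}$, so polarization and Assumption 2 give
$$|\langle X\delta,x_l-x_{l'}\rangle|\le n(d_2-d_1)\|\delta\|/\sqrt2.$$
The $\pi$-components of $\mu_l$ and $\mu_{l'}$ therefore differ by at most $b_i(\kappa-1)\sqrt{nd_1/2}$.

The distance from $e_l-e_k$ to $D_R$ is $c=\sqrt{s_i/(s_i-1)}\le\sqrt2$. Hence every $h_l$ lies in $[c\sqrt{nd_1},c\sqrt{nd_2}]$. Since $\sqrt\kappa-1\le(\kappa-1)/2$, the $h$-components $b_ih_l$ also differ by at most $b_i(\kappa-1)\sqrt{nd_1/2}$. Consequently
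$$\|\mu_l-\mu_{l'}\|/\nu\le\Delta:=B(\kappa-1)\sqrt{8\log(4s)}.$$

Fix one stock $l_0$. For $a\ge1$, Jensen's inequality gives
$$\int\max_lf_l\le\Big\{\sum_l\int(f_l/f_{l_0})^af_{l_0}\Big\}^{1/a}\le L_i^{1/a}e^{(a-1)\Delta^2/2}.$$
If $0<\Delta\le\sqrt{2\log L_i}$, take $a=\sqrt{2\log L_i}/\Delta$ to get the bound $\exp(\Delta\sqrt{2\log L_i})$. The same bound holds in the other cases, because the integral equals 1 when $\Delta=0$ and never exceeds $L_i$. Substitution in (A3) completes the proof. □

**Proof of Theorem 3.** Put $\sigma_n=\sigma/\sqrt n$ and $y=X^\top Y/n=\beta^*+\sigma_nZ$, where $Z$ is standard normal in $\mathbb R^p$.

(A) Problem (1) is equivalent to minimizing
$$\frac12\|\beta^*+V-\beta\|^2+\frac{\varphi(\beta)+\rho\|\beta\|^2/2}{1-\rho},\qquad V=\frac{\rho\beta^*+\sigma_nZ}{1-\rho}.$$
This is a problem with a convex penalty, identity design and noise $V$. The density $f_S$ of $V$ now depends on the true portfolio $\bar\beta_S$.

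Fix the support outside $I$. The proof of Theorem 1 shows that $S\mapsto R(S)$ is injective on $\mathcal F(V)$ for almost every $V$. Therefore
$$\sum_S\Pr\nolimits_{\bar\beta_S}[E_I]=\int\sum_{S\in\mathcal F(V)}f_S(V)\,dV\le\sum_R\int\max_{T\supset R}f_T(V)\,dV.$$
Given $R$, the maximizing $T$ adds, in each sector of $I$, the remaining stock with the largest coordinate of $V$. Under $f_T$, this rule returns $T$ with probability $\prod_{i\in I}w(\rho b_i/\sigma_n,L_i)$. Each integral thus equals $\prod_{i\in I}L_i\,w(\rho b_i/\sigma_n,L_i)$. There are $\prod_{i\in I}\binom{g_i}{s_i}s_i/L_i$ sets $R$, and (A) follows.

(B) Put $\ell=\sqrt{2\log g}$. If $\rho\le(1-\eta)\rho^*$, apply (A) to one sector with $b_i=b$. Splitting according to whether $Z_1>\eta\ell/2$ gives
$$w((1-\eta)\ell,L_i)\le g^{-\eta^2/4}+\exp\big\{-g^{1-(1-\eta/2)^2+o(1)}\big\}.$$
This tends to zero even after multiplication by $s_i=g^{o(1)}$.

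Now let $(1+\eta)\rho^*\le\rho\le1/4$, and let $\beta^*\in\mathcal B$ have support $S$. Since $q\le s=g^{o(1)}$, with probability tending to one we have $|Z_j|\le\eta\ell/3$ on $S$ and $Z_l\le(1+\eta/3)\ell$ off $S$.

Let $\bar Z_i$ be the mean of $Z$ on $S\cap G_i$, and put $\theta_i=\rho b_i+\sigma_n\bar Z_i$. Because $\rho b_i\ge(1+\eta)\sigma_n\ell$, we have $y_l<\theta_i$ on $G_i\setminus S$. For $j\in S\cap G_i$,
$$y_j-\theta_i\ge\frac{b_i}2-\rho b_i-\frac{2\eta}3\sigma_n\ell\ge\rho b_i-\frac{2\eta}3\sigma_n\ell>0.$$
These positive terms sum to $(1-\rho)\omega_i$. Thus the vector with coordinates $(y_j-\theta_i)_+/(1-\rho)$ is the projection of $y/(1-\rho)$ onto $C$. It is the negative ridge estimator, and its support is $S$. □

**Proof of Proposition 1.** Keep the notation $y=\beta^*+\sigma_nZ$. On $C$, the penalty (3) equals a constant minus $\sum_i\lambda_i\beta_{k_i}$, where $\lambda_i=(s_i+1)t$. This justifies Algorithm 1.

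With probability at least $1-\alpha$, we have $\sigma_n\max_j|Z_j|<t/2$. On this event, fix a sector, put $U=(S\cap G_i)\cup\{k_i\}$, and let
$$\theta_i=\lambda_i/|U|+\sigma_n\bar Z_U,$$
where $\bar Z_U$ is the mean of $Z$ on $U$. Then $\sum_{j\in U}(z_j-\theta_i)=\omega_i$. Moreover, $t\le\lambda_i/|U|\le2t$ and $\sigma_n|Z_j-\bar Z_U|<t$ for all $j$.

It follows that $z_j<\theta_i$ on $G_i\setminus U$, and $z_j-\theta_i>3t-t-2t=0$ on $S\cap G_i$. If $k_i\notin S$, then $\lambda_i/|U|=t$, so $z_{k_i}-\theta_i>s_it-t\ge0$. Hence $\theta_i$ is the threshold of Algorithm 1, and the selected set in sector $i$ is $U$. □
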